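# Lower Bounds for Optimizing over Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Write $A_N$ for the $C^N$-valued functions that are analytic on the unit disk $D$ and continuous on its closure. Worst case design in the frequency domain leads to the problem

$$OPT^\infty\qquad\begin{array}{l}\text{For a performance function }\Gamma\ge0\text{ on }\partial D\times C^N,\\ \text{compute }\gamma^*=\inf_{f\in A_N}\sup_\theta\Gamma(e^{i\theta},f(e^{i\theta})),\\ \text{and produce an }f\text{ that comes close to this value.}\end{array}$$

Helton, Merino and Walker gave a locally quadratically convergent algorithm for it. This article bounds the cost of every global algorithm from below.

When $N$ is part of the input, it is EXPTIME-hard to tell $\gamma^*=0$ from $\gamma^*\ge1$. This holds for quartic polynomials $\Gamma$ with polynomially bounded integer coefficients, for which $\Gamma<1$ forces every coordinate to have modulus less than 3. No polynomial time algorithm exists, therefore, and this conclusion needs no unproved hypothesis. In the same class, a rational $f$ whose cost is below $\gamma^*+1$ may need degree doubly exponential in $N$.

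We also exhibit one polynomial $\Gamma$ with $N=2$ for which the best error attainable in degree $n$ has exact order $(\log n)^{-2}$.

None of these functions is plurisubharmonic. For Lipschitz plurisubharmonic $\Gamma$ and bounded gain, the error in degree $n$ is $O((\log n)^2/n)$.

## Contents

1. Introduction
2. The cost of solving $OPT^\infty$
3. A reduction to $OPT^\infty$
4. Logarithmic convergence in two variables
5. References

## 1 Introduction

The article [HMW] solves $OPT^\infty$, for smooth $\Gamma$, by applying Newton's method to the optimality conditions. The iteration converges quadratically when it starts near a smooth nondegenerate solution. The convergence theorem is stated for $\Gamma$ strictly plurisubharmonic in $z$, and the authors remark that other technical hypotheses can replace this one.

We ask whether a fast algorithm can reach the global optimum for general smooth $\Gamma$. It cannot, even when $\Gamma$ has degree four, like the test function of [HMW], and the gain is bounded in advance. Plurisubharmonicity, which is a convenience in the local theory, changes the global problem completely.

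**Motivation.**

In a design problem, $f$ is the stable system to be built and its degree is the order of the controller. An implementation such as that of [HMW] works with $n$ samples on the circle, and so with polynomials of degree less than $n$. Two costs matter: the running time, and the degree needed for a given accuracy.

The structure of optimizers is well understood under geometric hypotheses on the sublevel sets of $\Gamma$; see [HM] for $N=1$ and [Wh] for hypoconvex sets. Without such hypotheses, a polynomial hull fibered over the circle may contain no analytic graph [HMer].

The closest lower bounds we know are NP-hardness theorems for controllers of fixed order [BT], [L], [ACNT]. For unrestricted order, Blondel and Gevers [BG] showed that no finite combination of rational operations and sign tests decides simultaneous stabilizability. Megretski [Meg] gave structured $H^\infty$ problems with no rational optimizer. None of these results proves that polynomial time or polynomial degree is insufficient for approximating the optimum. We know of no earlier bound of that kind for $OPT^\infty$ with polynomial data and bounded gain.

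Our main construction combines two facts. The modulus of an analytic function on the circle can be prescribed almost at will, so moduli can serve as the registers of a machine. An analytic function that omits two values has a boundary loop which is trivial in a free group, so it can serve as a stack.

The discrete ingredients are adapted from earlier work. A stack raises polynomial space to exponential time by a theorem of Cook [C]. We use Stallings' folding [St], and the idea that folding can evaluate a circuit comes from [DKM] and [AM]. Encoding a computation as a path in a semialgebraic set goes back to Reif [R]. Thin trees of analytic disks appear in [J]. Covering maps, which drive our example in two variables, are known extremals in stabilization problems [E].

**Notation.**

Set $J(f)=\sup_\theta\Gamma(e^{i\theta},f(e^{i\theta}))$. By $\gamma_n$ we denote the infimum of $J$ over rational $f\in A_N$ whose components have degree at most $n$. This includes every $f$ of McMillan degree at most $n$. Polynomials are dense in $A_N$, so $\gamma_n$ decreases to $\gamma^*$. For the same reason, $\gamma^*$ is also the infimum over the smooth functions used in [HMW].

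The functions in $A_N$ with real Taylor coefficients form $RA_N$. We call $\Gamma$ *real symmetric* if $\Gamma(e^{-i\theta},\bar z)=\Gamma(e^{i\theta},z)$. The normalized measure of $E\subset\partial D$ is $|E|$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The cost of solving $OPT^\infty$

### 2.1 Main results

Let $\mathcal P$ be the class of polynomials $\Gamma$ in $\cos\theta,\sin\theta,\Re z_j,\Im z_j$, in any dimension $N$, such that

i. $\Gamma$ has integer coefficients and total degree at most 4;

ii. $\Gamma$ is nonnegative and real symmetric, and tends to infinity with $|z|$;

iii. $\Gamma\ge1$ whenever $\max_j|z_j|\ge3$.

The *size* $S$ of $\Gamma$ is $N$ plus the sum of the absolute values of its coefficients. Thus coefficients are in effect written in unary.

**Theorem 1** *It is EXPTIME-hard to distinguish the $\Gamma\in\mathcal P$ with $\gamma^*=0$ from those with $\gamma^*\ge1$. Consequently there is $c>0$ such that every deterministic Turing machine that computes $\gamma^*$ within $1/3$ on $\mathcal P$ takes more than $2^{S^c}$ steps on infinitely many inputs.*

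**Theorem 2** *There is $C$ such that for every $m\ge2$ some $\Gamma\in\mathcal P$, with $N\le Cm$ and $S\le m^C$, satisfies*
$$\gamma^*=0,\qquad\gamma_n\ge1\quad\text{for all }n<2^{2^m}.$$

Both theorems remain true with $RA_N$ in place of $A_N$.

The next result concerns a single function of two variables. Put
$$p=1-e^{2i\theta}z_1^2,\qquad w=(1+e^{i\theta}z_2)\,p,\qquad Q=(4|p|^2-1)(|p|^2-4),$$
$$\Gamma(e^{i\theta},z_1,z_2)=(\Im w)^2+|w-2|^2Q^2.\tag{1}$$

**Theorem 3** *For the function (1), $\gamma^*=0$ and*
$$\frac{c}{(\log n)^2}\le\gamma_n\le\frac{C}{(\log n)^2}\qquad(n\ge2).$$
*The upper bound is achieved by polynomials with real coefficients and $|f_1|^2+|f_2|^2\le52$ on $\partial D$. The same estimates for $\gamma_n$ hold for the function $\Gamma+(|z_1|^2+|z_2|^2+|z_3|^2-60)^2$ of three variables, which tends to infinity with $|z|$.*

On this example, any method that returns a rational function needs degree $\exp(c/\sqrt\epsilon)$ to reach a small accuracy $\epsilon$.

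All three theorems concern continuous designs. We make no claim about the complexity of the infimum over all of $H^\infty_N$. We also do not show that the problem in Theorem 1 belongs to EXPTIME.

### 2.2 Connection with plurisubharmonicity

The following elementary estimate shows that the hypothesis of [HMW] excludes such behavior.

**Proposition 1** *Let $\Gamma$ be plurisubharmonic in $z$, with Lipschitz constant $L$ on $\partial D\times\{|z|\le2R\}$. If $f\in A_N$ and $|f|\le R$, then for each $n\ge2$ some polynomial $g$ of degree at most $n$ satisfies*
$$J(g)\le J(f)+CL(1+R)(\log n)^2/n,$$
*where $C$ is an absolute constant.*

Proof: Put $r=1-2(\log n)/n$. For fixed $\theta$, the function $\zeta\mapsto\Gamma(e^{i\theta},f(\zeta))$ is subharmonic. On $\partial D$ it is at most $J(f)+L|\zeta-e^{i\theta}|$. The Poisson integral gives
$$\Gamma(e^{i\theta},f(re^{i\theta}))\le J(f)+CL(1-r)\log\frac{e}{1-r}.$$
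Let $g$ be the Taylor polynomial of degree $n$ of $f(r\zeta)$. It differs from $f(r\zeta)$ by at most $Rr^n/(1-r)\le R/n$. ■

For plurisubharmonic members of $\mathcal P$, both $R$ and $L$ are polynomial in $S$. If $\gamma^*=0$, then a polynomial of degree $S^{O(1)}$ with rounded coefficients has $J<1/2$, and sampling certifies that $J<1$. The problem of Theorem 1 is then in NP. So Theorem 2 fails for plurisubharmonic $\Gamma$, and so does the hardness in Theorem 1 unless NP = EXPTIME.

## 3 A reduction to $OPT^\infty$

### 3.1 Statement of the problem

A *rule* is a triple $(I,\alpha,\beta)$ with $I\subset\{1,\dots,m\}$ and $\alpha,\beta\in\{0,1\}^I$. It applies to the strings $\sigma\in\{0,1\}^m$ with $\sigma|_I=\alpha$, and replaces those bits by $\beta$. A *move* is an injective partial map of $\{0,1\}^m$, given by a list of rules with disjoint domains.

A *system* consists of finitely many pairs of moves $(\tau_j,\tau_j')$, a pattern $(I_0,\alpha_0)$, and a start string $\sigma^*$. Strings with $\sigma|_{I_0}=\alpha_0$ are *terminal*. The *accepted* strings form the smallest set that contains the terminal strings, and contains $\sigma$ whenever, for some $j$, both $\tau_j(\sigma)$ and $\tau_j'(\sigma)$ are defined and accepted.

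**Problem A.** Given a system, decide whether $\sigma^*$ is accepted.

One example will be needed. The *counter* reads strings as the integers $0,\dots,M$, where $M=2^m-1$. It has one pair of moves, both equal to $\sigma\mapsto\sigma-1$. This move consists of the $m$ rules that replace a suffix $10\cdots0$ by $01\cdots1$. Only $0$ is terminal, and $\sigma^*=M$.

A path in a sublevel set can be run in either direction, whereas acceptance propagates in only one. We therefore restate Problem A in a reversible form.

Define a graph $G$ with vertices $(\sigma,0)$, $(\sigma,1)$ and $(\sigma,j,k)$ for $k=1,2,3$. For fixed $\sigma$ and $j$, write
$$v_0=(\sigma,0),\qquad v_k=(\sigma,j,k)\quad(k=1,2,3),\qquad v_4=(\sigma,1),$$
$$d_1=d_2=\tau_j(\sigma),\qquad d_3=d_4=\tau_j'(\sigma).$$
For each $k=1,\dots,4$ such that $d_k$ is defined, $G$ has the two edges
$$v_{k-1}\to(d_k,0),\qquad v_k\to(d_k,1),\tag{2}$$
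both labeled with a letter $g_{jk}$. For each terminal $\sigma$ there is also an unlabeled *terminal edge* $(\sigma,0)\to(\sigma,1)$.

A walk may cross an edge backwards, and it then reads the inverse letter. The walk is *null* if its word is trivial in the free group on the $g_{jk}$.

**Problem B.** Given a system, decide whether $G$ has a null walk from $(\sigma^*,0)$ to $(\sigma^*,1)$.

### 3.2 Background

We use three standard facts.

- Every language in EXPTIME is accepted by an alternating Turing machine that uses polynomial space [CKS].
- In the free group on $a,b$, the commutators $[a^\ell,b]$, $\ell\ge1$, freely generate a subgroup [Se, I.1.3].
- A nonnegative trigonometric polynomial of degree $n$ is the squared modulus of a polynomial of degree at most $n$ (Fejér–Riesz). Hence every nonnegative continuous function on $\partial D$ is a uniform limit of functions $|y|^2$ with $y$ a polynomial.

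**Lemma 1** *Problem A is EXPTIME-hard.*

Proof: Take an alternating machine that uses polynomial space. We may assume that it has one accepting state and that universal configurations have exactly two successors. Encode a configuration by binary fields for the state, the head position and each tape cell. One transition at one head position is then a single rule.

An existential transition $\tau$ contributes the pair $(\tau,\tau)$. Two transitions forming a universal branching contribute $(\tau,\tau')$. The terminal pattern is the accepting state. The system has polynomial size, and its definition of acceptance agrees with that of the machine. ■

Let $\Theta\subset C$ be the figure eight formed by the boundaries of the triangles with vertices $0,\,2\pm2i$ and $0,\,-2\pm2i$. It is a deformation retract of $C\setminus\{\pm1\}$, and its distance from $\pm1$ exceeds $1/2$. Its fundamental group is free on the two triangles $a,b$.

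An *edge loop* is a path $X:[0,1]\to\Theta$ from $0$ to $0$ made of finitely many linear traversals of edges and pauses at vertices.

**Lemma 2** *Let $X$ be a contractible edge loop, $K\subset\partial D$ a closed arc of length less than $\pi$, and $\delta>0$. There are $x\in A_1$ and a continuous nondecreasing map $\phi$ of $K$ onto $[0,1]$ such that $|x-X\circ\phi|<\delta$ on $K$ and $|x|<\delta$ on $\partial D\setminus K$.*

Proof: We use induction on the number of traversals. If there are none, take $x=0$.

Otherwise $X$ backtracks. On some interval $[t_1,t_2]$ it runs along an edge from $u$ to $v$, possibly pauses, and returns. Replace this part by a pause at $u$, and call the result $X'$. Then $X=X'+(v-u)B$, where $B$ vanishes outside $[t_1,t_2]$, rises monotonically to 1, and falls monotonically to 0.

Let $x',\phi'$ be given by the induction hypothesis for $X'$ and $\delta/2$. Choose a subarc $K'$ whose endpoints $\phi'$ maps to $t_1$ and $t_2$, and an interior point $e^{i\theta_0}$ of $K'$. Set
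$$h(\zeta)=1-\Big(\frac{1-e^{-i\theta_0}\zeta}{2}\Big)^{\kappa},\qquad h_0(\theta)=1-\Big|\sin\frac{\theta-\theta_0}{2}\Big|^{\kappa}.$$
Then $h\in A_1$, and $|h-h_0|\le\kappa\pi/2$ on the circle. As $\kappa\to0$, the function $h_0$ tends to 0 uniformly off $K'$. On $K'$ it increases strictly to 1 and then decreases strictly.

Approximate $B$ on $[t_1,t_2]$ and $h_0$ on $K'$ by functions that increase strictly from 0 to 1 and then decrease strictly to 0. Matching the levels of these two functions gives an increasing homeomorphism $\phi:K'\to[t_1,t_2]$. The difference $B\circ\phi-h_0$ is as small as we please when $\kappa$ is small.

Put $\phi=\phi'$ on $K\setminus K'$ and $x=x'+(v-u)h$. Since $X'$ is constant on $[t_1,t_2]$, we have $X'\circ\phi=X'\circ\phi'$. The required estimates follow. ■

### 3.3 Problems A and B are equivalent

**Lemma 3** *There is a null walk from $(\sigma,0)$ to $(\sigma,1)$ if and only if $\sigma$ is accepted. For the counter, every null walk from $(M,0)$ to $(M,1)$ crosses the terminal edge at least $4^M$ times.*

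Proof: A null walk from $(d_k,0)$ to $(d_k,1)$, together with the edges (2), gives a null walk from $v_{k-1}$ to $v_k$. By induction, accepted strings have null walks.

For the converse, let $\approx$ be the equivalence relation generated by

- $(\sigma,0)\approx(\sigma,1)$ when $\sigma$ is accepted;
- $v_{k-1}\approx v_k$ when $d_k$ is defined and accepted.

Equivalent vertices have the same string $\sigma$. If $d_1=d_2$ is undefined or not accepted, then $v_1$ is alone in its class. The same holds for $d_3=d_4$ and $v_3$. It follows that $v_{k-1}\approx v_k$ only if $d_k$ is accepted, and that $(\sigma,0)\approx(\sigma,1)$ only if $\sigma$ is accepted.

We claim that two edges with the same letter have equivalent tails exactly when they have equivalent heads. Since moves are injective, either condition forces two distinct such edges to be a pair (2). For that pair, both conditions say that $d_k$ is accepted. This proves the claim.

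Form a graph $G'$ by identifying equivalent vertices, discarding the terminal edges, and merging edges with the same letter and the same ends. By the claim, each vertex of $G'$ has at most one incoming and one outgoing edge with a given letter. So each cancellation in the word of a walk in $G'$ removes a backtrack. A null walk therefore becomes a closed walk in $G'$ that crosses each edge equally often in both directions. In particular, its endpoints in $G$ are equivalent. This proves the first assertion.

For the counter every string is accepted, and the edges of $G'$ are exactly the pairs (2). Given a null walk from $(M,0)$ to $(M,1)$, let $F_{\sigma,k}$ be its net number of crossings of the first edge in (2). The net number for the second edge is then $-F_{\sigma,k}$.

Conservation of flow at $v_1,v_2,v_3$ shows that $F_{\sigma,k}=F_\sigma$ does not depend on $k$. Conservation at the vertices $(\sigma,0)$ gives $F_M=1$, and $F_\sigma=4F_{\sigma+1}$ for $1\le\sigma<M$. The net flow through the terminal edge is $4F_1=4^M$. ■

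### 3.4 The performance function

The graph $G$ is exponentially large. We now describe it with polynomially many variables.

Represent the letters $g_{jk}$ by distinct commutators $[a^\ell,b]$, $\ell=1,2,\dots$, regarded as edge loops in $\Theta$.

**The control graph.** We define a graph $H$ and a map $P$ from its vertices to those of $\Theta$. Each vertex of $H$ will also *allow* certain values from $\{0,*,1\}$ at each of the $m$ bits. Unless we say otherwise, a vertex has $P=0$ and allows the values 0 and 1.

The *main* vertices are $o_0$, $o_1$ and $o_{jk}$ for $k=1,2,3$. We also write $o_{j0}=o_0$ and $o_{j4}=o_1$. For each $j$, each $k=1,\dots,4$, and each rule $(I,\alpha,\beta)$ of the move that defines $d_k$, add two paths. One runs from $o_{j,k-1}$ to $o_0$, and the other from $o_{jk}$ to $o_1$.

Each path has its own inner vertices $e_1,\dots,e_s$, with $s\ge3$. On the bits in $I$:

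- $e_1$ allows only $\alpha$;
- $e_2$ allows all of $0,*,1$;
- $e_3,\dots,e_s$ allow only $\beta$.

The values $P(e_3)=0,\,P(e_4),\dots,P(e_s),\,0$ are the successive vertices of the loop representing $g_{jk}$.

Add one more such path from $o_0$ to $o_1$, with rule $(I_0,\alpha_0,\alpha_0)$, with $s=3$ and with $P=0$. We call it the terminal path. Finally add a vertex $\rho$ adjacent to $o_0$ and $o_1$.

The graph $H$ has no triangles, and $P$ extends to a simplicial map $H\to\Theta$.

**Tokens.** The tokens are the vertices of $H$, the pairs $(i,\nu)$ with $1\le i\le m$ and $\nu\in\{0,*,1\}$, and four clock tokens $\mathsf e,\mathsf w,\mathsf n,\mathsf s$. The following pairs of tokens *conflict*:

1. two distinct nonadjacent vertices of $H$;
2. $(i,0)$ and $(i,1)$;
3. a vertex $q$ and $(i,\nu)$, if $q$ does not allow $\nu$ at bit $i$;
4. $\mathsf e$ and $\mathsf w$; $\mathsf n$ and $\mathsf s$; $\mathsf n$ and $\rho$;
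5. $\mathsf e$ and any vertex other than $o_0,\rho$; $\mathsf w$ and any vertex other than $o_1,\rho$; $\mathsf s$ and any vertex other than $o_0,o_1,\rho$;
6. $\mathsf e$ or $\mathsf w$, and any $(i,\nu)$ with $\nu\ne\sigma_i^*$.

Let $T$ be the number of tokens, and put $\eta=1/(100T)$. The variables are $x$ and one $y_t$ for each token $t$. With $r_t=|y_t|^2$, define $\Gamma_1$ by
$$\begin{aligned}\eta^2\,\Gamma_1={}&\Big(\sum_{q\in H}r_q-1\Big)^2+\sum_{i=1}^m\big(r_{i,0}+r_{i,*}+r_{i,1}-1\big)^2\\&+(r_{\mathsf e}-r_{\mathsf w}-\cos\theta)^2+(r_{\mathsf n}-r_{\mathsf s}-\sin\theta)^2\\&+\sum_{\{t,t'\}\text{ in conflict}}r_tr_{t'}+\Big|x-\sum_{q\in H}r_qP(q)\Big|^2.\end{aligned}\tag{3}$$

This is a nonnegative quartic with integer coefficients, and it can be written down in polynomial time. It tends to infinity with the variables. If $\Gamma_1<1$, then every $r_t\le1+2\eta$, and $|x|<2\sqrt2(1+\eta)+\eta<3$.

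**States.** A *state* is a pair $(q,\sigma)$, where $q\ne\rho$ is a vertex of $H$ and $\sigma\in\{0,*,1\}^m$ is allowed by $q$. Its tokens are $q$ and the $(i,\sigma_i)$. Two states are *compatible* if their tokens, taken together, contain no conflict.

If compatible states differ at a bit, then one of them has $*$ there. Both control vertices must allow this value, so both equal the same vertex $e_2$, and the bit lies in the corresponding set $I$. Thus bits change only while the control rests at some $e_2$.

Identify the states $(e_2,\sigma)$ that agree outside $I$. *The compatibility graph then becomes a subdivision of $G$.* Indeed, the states with main control vertex are the vertices of $G$. Each path of $H$ gives one subdivided edge for each string to which its rule applies. Along that edge, $P$ traces the loop representing its label.

### 3.5 Designs of small cost give null walks

**Proposition 2** *Suppose $f=(x,(y_t))$ belongs to $A_{T+1}$ and $J(f)<1$ for $\Gamma_1$. Then $G$ has a null walk from $(\sigma^*,0)$ to $(\sigma^*,1)$. If the components of $f$ are rational of degree at most $n$, the walk can be chosen to cross terminal edges at most $n$ times.*

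Proof: Every term on the right of (3) is less than $\eta^2$. Call a token *present* at $\theta$ if $r_t(\theta)>\eta$. This is an open condition, and present tokens never conflict. At each $\theta$, some vertex of $H$ is present, and so is some token for each bit. Also $\mathsf e$ is present when $\cos\theta\ge1/2$, and similarly for the other clock tokens.

The present vertices form a vertex or an edge of $H$, because $H$ has no triangles. Hence the weights
$$\xi_q=\frac{(r_q-\eta)_+}{\sum_{q'}(r_{q'}-\eta)_+}$$
define a continuous loop $\xi$ in $H$. We have $\sum_q|r_q-\xi_q|\le2T\eta+\eta\le0.03$, and so $|x-P\circ\xi|\le0.1$. The loops $x$ and $P\circ\xi$ are therefore homotopic in $C\setminus\{\pm1\}$.

Outside the arc $K=[\pi/4,3\pi/4]$, one of $\mathsf e,\mathsf s,\mathsf w$ is present. There $P\circ\xi=0$, by conflict 5.

On $K$ the token $\mathsf n$ is present, so $\rho$ is not. Divide $K$ into finitely many closed intervals so that on the $l$-th one all tokens of some state $(q_l,\sigma_l)$ are present. Consecutive states are compatible. Since $\mathsf e$ is present at $\pi/4$ and $\mathsf w$ at $3\pi/4$, the first state is $(o_0,\sigma^*)$ and the last is $(o_1,\sigma^*)$.

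These states form a walk in the subdivision of $G$. Deleting incomplete crossings of edges gives a walk $W$ in $G$ from $(\sigma^*,0)$ to $(\sigma^*,1)$.

On the $l$-th interval, $\xi$ lies in the open star of $q_l$. At the ends of $K$ it equals $o_0$ and $o_1$. So $\xi|_K$ is homotopic, with fixed ends, to the walk $q_1,q_2,\dots$. It follows that the boundary loop of $x$ is homotopic to the word of $W$, with each letter replaced by its commutator.

A product of commutators has winding number zero about $1$ and about $-1$. By the argument principle, $x$ omits $\pm1$ on the closed disk. Its boundary loop is therefore contractible in $C\setminus\{\pm1\}$. Since the commutators generate freely, $W$ is null.

Now let $t$ be the vertex $e_2$ of the terminal path. It conflicts with every main vertex. During each crossing of a terminal edge, $r_t-\eta$ is thus first negative, then positive, and then negative again. If $y_t$ has degree at most $n$, then $r_t-\eta$ is the restriction to $\partial D$ of a rational function of degree at most $2n$. There are consequently at most $n$ crossings. ■

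### 3.6 Null walks give designs of small cost

**Proposition 3** *If $G$ has a null walk from $(\sigma^*,0)$ to $(\sigma^*,1)$, then $\gamma^*=0$ for $\Gamma_1$.*

Proof: Lift the walk to a sequence of states in which consecutive ones are compatible. At a vertex $e_2$, do this by changing the bits in $I$ first to $*$ and then to their new values.

Interpolate linearly between the indicator vectors of these states. This gives a path $(R_t(u))$, $0\le u\le1$, for the vertex and bit tokens. Along it the sums in the first line of (3) equal 1, and no two conflicting tokens are both positive. The edge loop $X=\sum_qR_qP(q)$ is contractible, because the walk is null.

Apply Lemma 2 to $X$, a small $\delta$, and $K=[\pi/2-\delta,\pi/2+\delta]$. This gives $x$ and $\phi$. Define continuous functions $r_t\ge0$ on the circle as follows.

- The clock tokens take the values $(\cos\theta)_+$, $(-\cos\theta)_+$, $(\sin\theta)_+$ and $(-\sin\theta)_+$.
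- On $K$, the other tokens take the values $R_t\circ\phi$.
- Off $K$, the bits are those of $\sigma^*$. The control stays at $o_1$ until $3\pi/2-\delta$, passes linearly through $\rho$ to reach $o_0$ at $3\pi/2+\delta$, and then stays at $o_0$.

The first two lines of (3) vanish, and its last term is less than $\delta^2$. A product $r_tr_{t'}$ of conflicting tokens can be nonzero only when one of them is $\mathsf e$ or $\mathsf w$ and $\theta$ is within $\delta$ of $\pi/2$ or $3\pi/2$. The product is then at most $\delta$.

So the right side of (3) is $O(\delta)$. Approximate each $r_t$ uniformly by $|y_t|^2$, with $y_t$ a polynomial, and let $\delta\to0$. ■

### 3.7 Derivation of the main results

**Proof of Theorems 1 and 2.** It remains to make $\Gamma_1$ real symmetric. Double the variables and set
$$\Gamma(e^{i\theta},z,z')=\Gamma_1(e^{i\theta},z+iz')+\Gamma_1(e^{-i\theta},\bar z+i\bar z').$$
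This function belongs to $\mathcal P$. The cost of any $(f,f')$ for $\Gamma$ is at least the cost of $f+if'$ for $\Gamma_1$.

Conversely, a polynomial $F$ can be written $f+if'$, where $f$ and $f'$ have real coefficients. The cost of $(f,f')$ for $\Gamma$ is then at most twice the cost of $F$ for $\Gamma_1$.

By Lemma 3 and Propositions 2 and 3, we get $\gamma^*=0$ if $\sigma^*$ is accepted and $\gamma^*\ge1$ if it is not. This holds over both $A_N$ and $RA_N$. Lemma 1 now gives the hardness in Theorem 1.

By the time hierarchy theorem [HS], some language in EXPTIME cannot be decided in time $O(2^\ell)$ on words of length $\ell$. Our reduction gives $S\le\ell^C$ for $\ell\ge2$. The time bound follows for any $c<1/C$.

For Theorem 2, take the counter. It has four letters and $O(m)$ rules, so $T=O(m)$ and $S\le m^C$. Its start string is accepted, so $\gamma^*=0$.

Suppose $(f,f')$ has components of degree at most $n$ and cost less than 1. The components of $f+if'$ have degree at most $2n$. Proposition 2 and Lemma 3 give $2n\ge4^{2^m-1}$. For $m\ge2$ this implies $n\ge2^{2^m}$. ■

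Section 2.2 of [HMW] suggests attacking $OPT^\infty$ through weighted problems of integral type. For (3), all such problems with an integrable weight have value 0, whether or not $\sigma^*$ is accepted. One takes $x=0$ and lets the control pass directly from $o_0$ to $o_1$ on a very short arc, at bounded cost.

## 4 Logarithmic convergence in two variables

For $f\in A_2$, the quantities in (1) become analytic functions
$$x=\zeta f_1,\qquad p=1-x^2,\qquad w=(1+\zeta f_2)\,p,$$
with $x(0)=0$ and $w(0)=1$.

If the cost is small, then $w$ is nearly real, and so it stays near 1 outside an exponentially small set. Off that set, $x$ must lie near the boundary of a triply connected domain. We show that this forces $x$ to have large valence.

### 4.1 A valence estimate

Put $\Omega_1=\{x:\ 2/3<|1-x^2|<3/2\}$. This domain contains $0$, and its inclusion in $C\setminus\{\pm1\}$ is a homotopy equivalence.

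**Lemma 4** *Let $X$ be a bounded analytic function on $D$ that omits $\pm1$, with $X(0)=0$. Suppose that $X$ is constant or takes no value more than $n$ times. If the radial limits of $X$ lie outside $\overline{\Omega}_1$ almost everywhere off a set $E\subset\partial D$, then $|E|\ge c\,n^{-C}$, with absolute constants $c,C$.*

Proof: If $X$ is constant, then $|E|=1$. Assume that it is not.

Let $\Pi:D\to C\setminus\{\pm1\}$ be a universal covering with $\Pi(0)=0$. Its group $\Lambda$ is free on two generators; write $|\lambda|$ for word length. Lift $X$ to $Y:D\to D$ with $Y(0)=0$.

The set $U=\Pi^{-1}(\Omega_1)$ is a $\Lambda$-invariant domain, bounded in $D$ by analytic arcs. Let $G_U(\zeta,b)$ be its Green function, extended by 0 for $\zeta\in D\setminus U$. It is continuous and subharmonic in $\zeta$ on $D\setminus\{b\}$.

Fix a closed disk $\Delta\subset U$ on which $\Pi$ is injective and does not vanish. The domain $U\setminus\Lambda\Delta$ is $\Lambda$-invariant and contains the orbit of 0. Apply Harnack's inequality to each generator and use invariance. We get a constant $C_0$ such that
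$$u(\lambda0)\le C_0^{|\lambda|}\,u(0)\tag{4}$$
for every nonnegative harmonic function $u$ on this domain.

For $\lambda\in\Lambda$, consider the compact set $K_\lambda=\{b\in\Delta:\lambda b\notin Y(D)\}$, and put
$$u(\zeta)=\int_{K_\lambda}G_U(\zeta,\lambda b)\,d\mathrm{Area}(b).$$
Since $G_U$ is invariant and is dominated by the Green function of $D$, we have $u\le C$ uniformly in $\lambda$. The function $u$ is subharmonic off $\lambda K_\lambda$, so $u\circ Y$ is subharmonic on $D$. Its radial limits vanish almost everywhere off $E$. Hence $u(0)\le C|E|$.

On the other hand,
$$u(\lambda0)=\int_{K_\lambda}G_U(0,b)\,d\mathrm{Area}(b)\ge c\,\mathrm{Area}(K_\lambda).$$
Combining these estimates with (4) gives
$$\mathrm{Area}(K_\lambda)\le C\,C_0^{|\lambda|}\,|E|.\tag{5}$$

Choose $k$ with $2n<2^k\le4n$, and choose $2^k$ elements of $\Lambda$ of length at most $k$. For each $b\in\Delta$, at most $n$ of the points $\lambda b$ lie in $Y(D)$, since $X$ takes the value $\Pi(b)$ at most $n$ times. So one of the chosen $\lambda$ has $\mathrm{Area}(K_\lambda)\ge\frac12\mathrm{Area}(\Delta)$. Now (5) gives $|E|\ge cC_0^{-k}\ge c\,n^{-C}$. ■

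### 4.2 The lower bound in Theorem 3

Let $f_1$ be rational of degree at most $n$, and suppose that $J(f)\le\epsilon^2$ with $0<\epsilon<1/2$. By the maximum principle, $|\Im w|\le\epsilon$ on $\overline D$.

Let $V$ be the component of $\{\zeta\in D:|\Re w-1|<1/2\}$ that contains 0. It is simply connected, again by the maximum principle. On $V$ we have $w\ne0$, and so $x\ne\pm1$.

Let $\psi:D\to V$ be conformal, with $\psi(0)=0$. Let $E$ be the set where the radial limit of $\psi$ exists and lies in $D$. On $E$ we have $|\Re w\circ\psi-1|=1/2$.

The bounded harmonic function
$$\Re\cosh\frac{w\circ\psi-1}{\epsilon}=\cosh\frac{\Re w\circ\psi-1}{\epsilon}\,\cos\frac{\Im w\circ\psi}{\epsilon}$$
is positive and equals 1 at the origin. On $E$ it is at least $\cos(1)\cosh(1/(2\epsilon))$. Therefore
$$|E|\le4e^{-1/(2\epsilon)}.$$

Almost everywhere off $E$, the limit of $\psi$ is a point of $\partial D$ at which $|w-2|\ge1/2$. At such a point $|Q|\le2\epsilon<1$. But $|Q|\ge49/36$ when $x\in\overline\Omega_1$.

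Lemma 4 therefore applies to $X=x\circ\psi$, with valence at most $n+1$. It gives
$$c\,(n+1)^{-C}\le4e^{-1/(2\epsilon)},$$
and so $\epsilon\ge c/\log n$. This is the required bound. It applies equally to the function of three variables, which is at least as large as (1). ■

### 4.3 The upper bound in Theorem 3

Let $\Omega=\{x:\ 1/2<|1-x^2|<2\}$. It is a bounded domain with analytic boundary, and $Q$ vanishes on $\partial\Omega$. Write $d$ for the distance to $\partial\Omega$.

Let $\Psi:D\to\Omega$ be the universal covering with $\Psi(0)=0$ and $\Psi'(0)>0$. By symmetry, $\Psi$ has real coefficients.

Let $h$ solve $\nabla^2h=-1$ in $\Omega$, with $h=0$ on $\partial\Omega$, and put $v=\sqrt h$. The function $h$ is smooth on $\overline\Omega$. By Hopf's lemma, it is comparable to $d$ and $2h+|\nabla h|^2\ge c$.

**Lemma 5** *Let $\mu(t)$ be the mean of $v\circ\Psi$ over the circle $|\zeta|=e^{-t}$. There is $\kappa>0$ such that $\mu(t)\le Ct^\kappa$ for $0<t\le1$.*

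Proof: We have
$$\nabla^2v=-v\,\frac{2h+|\nabla h|^2}{4h^2}\le-\frac{c\,v}{d^2}.$$
The Schwarz lemma, applied to a local inverse of $\Psi$, gives $|\Psi'(\zeta)|(1-|\zeta|^2)\ge d(\Psi(\zeta))$. Hence
$$\nabla^2(v\circ\Psi)\le-c\,\frac{v\circ\Psi}{(1-|\zeta|^2)^2}.$$

Averaging shows that $\mu$ is concave on $(0,\infty)$, and that $\mu''\le-2\kappa\mu/t^2$ on $(0,2]$ for some $\kappa>0$. Being positive and concave on a half line, $\mu$ is nondecreasing. So for $t\le1$,
$$\mu'(t)\ge\mu'(t)-\mu'(2t)\ge2\kappa\,\mu(t)\int_t^{2t}\frac{du}{u^2}=\frac{\kappa\,\mu(t)}{t}.$$
Integrate this inequality from $t$ to 1. ■

Fix $0<\epsilon<1/2$ and put $L=e^{1/\epsilon}$. By Lemma 5, we can take $t=e^{-C/\epsilon}$ with $(L/\epsilon)\mu(t)\le1$. Set $x(\zeta)=\Psi(e^{-t}\zeta)$.

Let $\Phi\in RA_1$ have real part $(L/\epsilon)\,v\circ x$ on the circle. Then $\Re\Phi\ge0$ and $0\le\Phi(0)\le1$. Define
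$$s=\epsilon\log\frac{1+\Phi}{1+\Phi/L},\qquad w=1+s-s(0).$$
We have $0\le\Re s\le1$, $|\Im s|\le\pi\epsilon$ and $0\le s(0)\le\epsilon\log2$. In particular $|w|\le3$.

Consider a point of the circle.

- If $v\circ x\ge\epsilon$, then $\Re\Phi\ge L$. The quotient inside the logarithm has modulus between $L/2$ and $L$, and so $|w-2|\le C\epsilon$.
- If $v\circ x<\epsilon$, then $d\circ x\le C\epsilon^2$, and so $|Q|\le C\epsilon^2$.

In either case $(\Im w)^2+|w-2|^2Q^2\le C\epsilon^2$. Thus
$$f_1=\frac{x}{\zeta},\qquad f_2=\frac1\zeta\Big(\frac{w}{1-x^2}-1\Big)$$
define an element $f$ of $RA_2$ with $J(f)\le C\epsilon^2$, $|f_1|\le\sqrt3$ and $|f_2|\le7$.

It remains to approximate $f$. On the circle $|x'|\le C/t$, and $v$ is Hölder continuous with exponent $1/2$. By Privalov's theorem on conjugate functions [Z], $\Phi$ is Hölder continuous with exponent $1/2$ and constant at most $e^{C/\epsilon}$. The same then holds for $f$.

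The Fejér mean $g$ of degree $n$ of $f$ is a polynomial with real coefficients. It obeys the same bounds as $f$, and it is within $e^{C/\epsilon}n^{-1/2}$ of $f$. Since $\Gamma$ is Lipschitz on bounded sets,
$$J(g)\le C\epsilon^2+e^{C/\epsilon}n^{-1/2}.$$
For large $n$, take $\epsilon=4C/\log n$. This gives $J(g)=O((\log n)^{-2})$. The remaining values of $n$ are covered by $g=0$.

Finally, $60-|g_1|^2-|g_2|^2$ is a positive trigonometric polynomial of degree at most $n$. By the Fejér–Riesz theorem it equals $|g_3|^2$, with $g_3$ a polynomial of degree at most $n$. This proves the upper bound in three variables as well. ■
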